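# Optimal Rates for Control-Oriented Identification without an Identifying Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner experiments on an unknown nonlinear system for $N$ episodes and then commits to a controller. For nonlinearly parametrized models, the guarantee of Lee, Ziemann, Pappas and Matni requires persistent excitation, and requires that the learner be handed a policy that identifies the parameter with Łojasiewicz exponent $\alpha>1/4$. We remove both requirements. Our algorithm improves the leading term of their bound, and the improved bound extends to almost every parameter of overparametrized analytic models with smooth control synthesis. We also determine the minimax excess cost for every $\alpha\in(0,1/2]$, up to constants, jointly in $N$ and the confidence level. For dynamics with $q$ bounded derivatives, the optimal exponent jumps from $1$ to $1/2$ at $\alpha=1/4$, and depends on the dimension exactly when $\alpha<1/(2q)$.

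## 1 Introduction

When experiments are expensive, they should be spent on the features of a system that matter for control. Finite sample versions of this principle were proved for linear systems by Wagenmaker et al. (2021), and for linearly parametrized nonlinear systems by Wagenmaker et al. (2023).

Lee et al. (2024) treat nonlinear parametrizations. Their Theorem 3.2 states that, after a burn-in and with probability $1-\delta$, the algorithm ALCOI has excess cost at most

$$
(1+4\gamma)(1+\varepsilon)(1+\xi)\Big(2+4\log\frac4\delta\Big)\frac{\inf_{\pi}\operatorname{tr}\big((\mathcal H+\nu I)(\mathbf{FI}^\pi)^{-1}\big)}{N}. \tag{1}
$$

Here $\mathcal H$ is the model-task Hessian, $\mathbf{FI}^\pi$ is the Fisher information of an exploration policy $\pi$, and $\gamma,\varepsilon,\xi,\nu$ are small parameters. Some $\mathbf{FI}^\pi$ must be invertible. The learner must also be given a policy $\pi^0$ under which parameter error is bounded by a multiple of prediction error raised to a power $\alpha>1/4$.

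These hypotheses leave out much of what is specific to nonlinear parametrizations. Which experiment is informative may depend on the unknown parameter, so finding $\pi^0$ is part of the problem. No such $\pi^0$ exists for a network with interchangeable units. Moreover, as we show, $\alpha>1/4$ already forces a nonsingular information matrix, so (1) covers no degenerate instance.

### 1.1 Contribution

We analyze an algorithm that takes no initial policy, regularizer, smoothness order or exponent as input.

**Theorem 1.1 (Main Result, Informal).** *Let the dynamics have $q\ge2$ bounded derivatives in a $d$-dimensional parameter.*

1. *At regular instances, which include all those covered by (1), the leading term of the excess cost is at most the following, up to a factor arbitrarily close to one:*
$$
\frac1{2N}\inf_\pi\Big(\sqrt{\operatorname{tr}(\mathcal H(\mathbf{FI}^\pi)^{\dagger})}+\sqrt{2\lambda_{\max}(\mathcal H(\mathbf{FI}^\pi)^{\dagger})\log(1/\delta)}\Big)^2 .
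$$
2. *At instances with Łojasiewicz exponent $\alpha$, the excess cost is $O\big((\log(1/\delta)/N)^{\beta}\big)$, where*
$$
\beta=\begin{cases}1,&1/4<\alpha\le1/2,\\ 2\alpha,&1/(2q)\le\alpha\le1/4,\\ \dfrac{4\alpha}{2+d(1/q-2\alpha)},&0<\alpha<1/(2q).\end{cases} \tag{2}
$$
*Each of these rates is minimax optimal.*
3. *If $\alpha\ge1/(2q)$, or if the model is analytic, the algorithm matches the best guarantee of a learner that has $(1-\gamma)N$ episodes and is told the system to within Hellinger distance $O(N^{-1/2})$.*

The Gaussian limit behind the constant in item 1 is classical. What is new there is that it is attained without an initial policy, identifiability or full excitation. To our knowledge, items 2 and 3 have no counterpart in the literature on this problem.

### 1.2 Related Work

**Identification and Control.** The closest result is (1). The regret bounds of Wang et al. (2025) retain the initial Łojasiewicz policy. Shekhtman et al. (2025) use Hellinger localization for nearly instance-optimal parameter recovery from passively collected trajectories. Lee et al. (2026) prove a Hessian–Fisher lower bound for LQG control under a fixed exciting policy, and record the asymptotic constant $\frac12\operatorname{tr}(\mathcal H\,\mathbf{FI}^{-1})$. Musavi et al. (2026) and Arbelaiz et al. (2026) study passive and active identification, respectively, of linearly parametrized models.

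**Testing and Local Complexity.** Estimation by robust tests on local Hellinger nets is due to Le Cam (1986) and Birgé (1983). Choosing experiments to separate hypotheses goes back to Chernoff (1959), and knockout brackets with lengthening matches to Feige et al. (1994). Wang et al. (2018) combine local packing with polynomial approximation in noisy optimization.

Our instance-wise benchmark is related to the modulus of Donoho and Liu (1991) and to decision-estimation coefficients (Foster et al., 2021). Theorem 3.2(b) adapts the quantile change of measure of Chen et al. (2024). The general decision-estimation upper bounds take a worst case over reference models, whereas ours is centered at the true system. For analytic systems, Sontag (2002) shows that finitely many experiments distinguish all distinguishable parameters.

**Notation.** $A^\dagger$ is the pseudoinverse, $\|x\|_A^2=x^\top Ax$, and $\mathcal B(x,r)$ is a closed Euclidean ball. The Hellinger distance is normalized by $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. A set is $a$-separated if its pairwise distances exceed $a$.

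## 2 Problem Formulation

We use the protocol of Lee et al. (2024). The state $X_t\in\mathbb R^{d_X}$ starts at $X_1=0$ and obeys

$$
X_{t+1}=f(X_t,U_t;\phi^\star)+W_t,\qquad t=1,\dots,T,
$$

with independent $W_t\sim\mathcal N(0,\sigma_w^2I)$. The measurable function $f$ is known. The parameter set is $\Phi=\mathcal B(0,B)\subset\mathbb R^d$, and $\|\phi^\star\|\le B-1$.

A target policy $\pi^\theta$, $\theta\in\mathbb R^{d_\theta}$, has cost $\mathcal J(\pi^\theta,\phi)=\mathbb E_{\pi^\theta}^\phi[\sum_{t\le T}c_t(X_t,U_t)+c_{T+1}(X_{T+1})]$. We take this to be finite, measurable and bounded below as a function of $\theta$. The excess cost is

$$
\ell(\theta,\phi)=\mathcal J(\pi^\theta,\phi)-\inf_{\theta'}\mathcal J(\pi^{\theta'},\phi).
$$

The exploration class $\Pi_{\exp}$ consists of causal, possibly random policies and is closed under finite mixtures. An *$n$-episode learner* plays at most $n$ episodes with adaptively chosen policies from $\Pi_{\exp}$ and outputs $\hat\theta$. It may randomize.

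**Definition 2.1.** For $S\subset\Phi$, let $\mathcal R_n(S,\delta)$ be the infimum of those $x$ for which some $n$-episode learner satisfies $\mathbb P_\phi(\ell(\hat\theta,\phi)>x)\le\delta$ for all $\phi\in S$.

This quantity increases with $S$ and decreases with $n$. In particular it is at most $\mathcal R_0(S,\delta)$, the value of a robust control problem that involves no data.

Let $P^\pi_\phi$ be the law of one episode. Define the pseudometrics

$$
h_\pi(\phi,\phi')=h(P^\pi_\phi,P^\pi_{\phi'}),\qquad \rho(\phi,\phi')=\sup_{\pi\in\Pi_{\exp}}h_\pi(\phi,\phi'),
$$

and write $\mathcal B_\rho(\phi,\epsilon)$ for closed $\rho$-balls in $\Phi$. The prediction error and the Fisher information are

$$
\mathbf{Err}^\phi_\pi(\phi')=\frac1T\,\mathbb E_\pi^\phi\sum_{t=1}^T\|f(X_t,U_t;\phi')-f(X_t,U_t;\phi)\|^2,\qquad
\mathbf{FI}^\pi=\frac1{\sigma_w^2}\,\mathbb E_\pi^{\phi^\star}\sum_{t=1}^TDf_t^\top Df_t,
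$$

where $Df_t=D_\phi f(X_t,U_t;\phi^\star)$.

### 2.1 Certainty Equivalent Control

Let $\theta^\star(\phi)$ minimize $\mathcal J(\pi^\theta,\phi)$. The model-task Hessian is $\mathcal H=\nabla_\phi^2\mathcal J(\pi^{\theta^\star(\phi)},\phi^\star)|_{\phi=\phi^\star}$.

Let $\mathcal V$ be the span of the ranges of all $\mathbf{FI}^\pi$. Let $\Pi_{\mathcal V}$ be the set of exploration policies whose information has range exactly $\mathcal V$. It is nonempty, by mixing. For $\pi\in\Pi_{\mathcal V}$, let $Q_\delta(\pi)$ be the $(1-\delta)$-quantile of $\frac12\|Z\|_{\mathcal H}^2$ with $Z\sim\mathcal N(0,(\mathbf{FI}^\pi)^\dagger)$. Gaussian concentration gives

$$
Q_\delta(\pi)\le\tfrac12\Big(\sqrt{\operatorname{tr}(\mathcal H(\mathbf{FI}^\pi)^\dagger)}+\sqrt{2\lambda_{\max}(\mathcal H(\mathbf{FI}^\pi)^\dagger)\log(1/\delta)}\Big)^2. \tag{3}
$$

### 2.2 Assumptions

**Assumption 2.1 (Smooth dynamics).** For some integer $q\ge2$, each $f(x,u;\cdot)$ is $C^q$ near $\Phi$, and $\|D_\phi^if(x,u;\phi)\|_{\rm op}\le L_f$ for $1\le i\le q$, all $(x,u)$ and all $\phi\in\Phi$.

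**Assumption 2.2 (Smooth synthesis).** For some $r_c\in(0,1]$, there is a measurable choice of $\theta^\star$ on $\mathcal B(\phi^\star,r_c)$ such that $(\phi',\phi)\mapsto\mathcal J(\pi^{\theta^\star(\phi')},\phi)$ is three times differentiable on $\mathcal B(\phi^\star,r_c)^2$. Its second and third derivatives are bounded by $L_c$.

Assumption 2.1 is in force throughout, and Assumption 2.2 only where stated. The smoothness hypotheses of Lee et al. (2024, Assumptions 2.1–2.4) imply both, with $q=3$ and $L_c$ polynomial in their constants. This follows from the cost derivative bounds in their Appendix B and the chain rule.

The next three properties classify instances. The algorithm is not told which of them hold.

**Definition 2.2.** The instance $\phi^\star$ has *$(M,z)$-packing*, where $z\ge0$, if for all $\epsilon\in(0,4]$, every subset of $\mathcal B_\rho(\phi^\star,\epsilon)$ that is $(\epsilon/100)$-separated in $\rho$ has at most $M\epsilon^{-z}$ points.

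**Definition 2.3.** The instance is *$(C_{\rm Loja},\alpha)$-Łojasiewicz*, where $0<\alpha\le1/2$, if
$$
\|\phi-\phi^\star\|\le C_{\rm Loja}\sup_{\pi\in\Pi_{\exp}}\mathbf{Err}_\pi^{\phi^\star}(\phi)^\alpha\quad\text{for all }\phi\in\Phi .
$$
A *Łojasiewicz policy* is a single $\pi$ for which this holds without the supremum.

**Definition 2.4.** The instance is *regular* if there are $r_0,K_0>0$ with the following property. For every $\phi\in\mathcal B_\rho(\phi^\star,r_0)$ there is $v\in\mathcal V$ with $\|v\|\le K_0\rho(\phi,\phi^\star)$ and
$$
\rho(\phi,\phi^\star+v)=0,\qquad \ell(\cdot,\phi)=\ell(\cdot,\phi^\star+v). \tag{4}
$$

Regularity allows symmetries and redundant parameters. Finally, call the model *analytic* if all $f(x,u;\cdot)-f(x,u;0)$ extend to uniformly bounded holomorphic functions on one complex neighborhood of $\Phi$.

**Proposition 2.1.**

1. *Every instance has $(M,d/q)$-packing for some $M$. A Łojasiewicz instance has $(M,z)$-packing with $z=d(1/q-2\alpha)_+$.*
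2. *A Łojasiewicz instance with $\alpha>1/4$ is regular and has $\mathcal V=\mathbb R^d$.*
3. *A regular instance has $(M,0)$-packing.*
4. *In an analytic model, all instances have $(M,0)$-packing with a common $M$. If in addition $\rho(\phi,\phi')=0$ implies $\ell(\cdot,\phi)=\ell(\cdot,\phi')$, then Lebesgue-almost every instance is regular.*

## 3 Proposed Algorithm and Main Result

The first stage of our algorithm localizes the system in $\rho$, which is meaningful even when $\phi^\star$ cannot be recovered. It rests on the following classical fact.

**Lemma 3.1 (Birgé, 1983; Le Cam, 1986, Chapter 16).** *If two convex sets of laws with a common dominating measure are at Hellinger distance at least $b$, some test based on $n$ independent samples has both error probabilities at most $e^{-nb^2/2}$, uniformly over the two sets.*

If $\rho(\phi,\phi')>4a$, a *duel at scale $a$* selects $\pi$ with $h_\pi(\phi,\phi')>4a$ and plays it $n$ times. It then tests between the Hellinger balls of radius $a$ about $P^\pi_\phi$ and $P^\pi_{\phi'}$, and discards the rejected parameter. These balls are convex, so a contestant within $\rho$-distance $a$ of $\phi^\star$ loses with probability at most $e^{-2na^2}$.

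**Tournament$(A,a,\Lambda)$**, for a finite nonempty $A\subset\Phi$:

1. In round $i=1,2,\dots$, take a maximal matching of the remaining points of $A$ into pairs with $\rho>4a$. Remove the unmatched points, and if there are any, save one of them as a finalist. Duel each pair at scale $a$ for $\lceil(\Lambda+i)/a^2\rceil$ episodes. Repeat until no points remain.
2. While two remaining finalists have $\rho>20a$, duel them at scale $5a$, using $\lceil(\Lambda+i)/a^2\rceil$ episodes for the $i$th such duel.
3. Return any remaining finalist.

**Algorithm 1.** Inputs: $N$, $\gamma\in(0,1/2]$ and $\delta\in(0,1/4]$.

1. Set $\Lambda=\log(4/(\gamma\delta))$, $n=N-\lfloor\gamma N\rfloor$, $\phi_0=0$ and $\Gamma_{-1}=0$.
2. For $j=0,1,\dots$, with $\epsilon_j=2^{1-j}$ and $a_j=\epsilon_j/50$:
   - Choose a maximal $a_j$-separated subset $A_j$ of $\mathcal B_\rho(\phi_j,\epsilon_j)$, and set $\Gamma_j=\max\{2\Gamma_{j-1},\,9|A_j|/a_j^2\}$.
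   - If $\Gamma_j\Lambda>\gamma N/4$, set $S=\mathcal B_\rho(\phi_j,\epsilon_j)$ and go to step 3.
   - Otherwise set $\Lambda_j=\sqrt{\gamma N\Lambda/(4\Gamma_j)}$ and $\phi_{j+1}=\text{Tournament}(A_j,a_j,\Lambda_j)$.
3. Run an $n$-episode learner that attains $\mathcal R_n(S,\delta)$ to within $e^{-N}$, and return its output $\hat\theta$.

Step 3 is an offline design problem over the known set $S$. Like Lee et al. (2024), we count episodes and not computation. For Theorem 3.2(c), Corollary 3.1 and Theorem 3.3, it suffices to search over constant outputs and over the one-step certainty equivalent rules (9), with their center and policy as design variables.

**Theorem 3.1.** *Step 2 uses at most $\gamma N$ episodes. If $\phi^\star$ has $(M,z)$-packing, then with probability at least $1-\gamma\delta$,*
$$
\phi^\star\in S\subset\mathcal B_\rho(\phi^\star,\bar\epsilon_N),\qquad \bar\epsilon_N=\Big(\frac{4\cdot10^5M\Lambda}{\gamma N}\Big)^{1/(2+z)}.
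$$

**Theorem 3.2 (Main Result).** *Let $\hat\theta$ be the output of Algorithm 1.*

*(a) If $\phi^\star$ has $(M,z)$-packing, then for every $N$, with probability at least $1-(1+\gamma)\delta$,*
$$
\ell(\hat\theta,\phi^\star)\le\mathcal R_n\big(\mathcal B_\rho(\phi^\star,\bar\epsilon_N),\delta\big)+e^{-N}\le\mathcal R_0\big(\mathcal B_\rho(\phi^\star,\bar\epsilon_N),\delta\big)+e^{-N}.
$$

*(b) There is $c>0$, depending only on $T,B,L_f,\sigma_w$, such that for every $\phi^\star$ and every $\epsilon\le c\sqrt{\log(1/\delta)/N}$,*
$$
\mathcal R_N\big(\mathcal B_\rho(\phi^\star,\epsilon),\delta^3\big)\ge\mathcal R_0\big(\mathcal B_\rho(\phi^\star,\epsilon),\delta\big).
$$

*(c) If $\phi^\star$ is regular and Assumption 2.2 holds, there is $K$, independent of $N$ and $\delta$, such that for $N\ge K\Lambda$, with probability at least $1-(1+\gamma)\delta$,*
$$
\ell(\hat\theta,\phi^\star)\le\frac{\inf_{\pi\in\Pi_{\mathcal V}}Q_{(1-\gamma)\delta}(\pi)}{(1-\gamma)^2N}+K\Big(\frac\Lambda N\Big)^{3/2}. \tag{5}
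$$

When $z=0$, parts (a) and (b) determine the local difficulty of learning, up to a constant in the radius and a power of $\delta$. It is the cost of robust control over a $\rho$-ball of radius $\sqrt{\log(1/\delta)/N}$.

By Proposition 2.1(2), part (c) applies wherever (1) does. To compare them at a common failure probability $\delta'=(1+\gamma)\delta$, use (3), $(1-\gamma)\delta\ge\delta'/3$ and $(1-\gamma)^{-2}\le\frac43(1+4\gamma)$. The leading term of (5) is then always at most two thirds of (1). When the trace dominates in (3) and $\gamma$ is small, the gain approaches a factor of $4+8\log(4/\delta')$.

Our constants $M$ and $K$ are not polynomial in $d$. If $\pi^0$ is supplied, a polynomial burn-in is retained.

**Corollary 3.1.** *Suppose Assumption 2.2 holds, some $\mathbf{FI}^\pi\succeq\mu I\succ0$, and a Łojasiewicz policy $\pi^0$ with $\alpha>1/4$ is given. Replace step 2 by the test in Appendix C.3. Then for any $\xi>0$, (5) holds with remainder $\xi/N$ once*
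$$
N\ge\mathsf{poly}_\alpha\big(T,L_f,L_c,r_c^{-1},d,d_X,\sigma_w,\sigma_w^{-1},\mu^{-1},C_{\rm Loja},\log B,\log N,\log\tfrac1\delta,\gamma^{-1},\xi^{-1}\big).
$$

The last theorem covers the full range of exponents.

**Theorem 3.3.** *Fix $d\ge1$, $q\ge2$ and $\alpha\in(0,1/2]$, and define $\beta$ by (2). Let $\delta\le1/8$.*

*(a) Suppose Assumption 2.2 holds and $\phi^\star$ is $(C_{\rm Loja},\alpha)$-Łojasiewicz. For $N\ge K\log(1/\delta)$, Algorithm 1 with inputs $(N,1/2,\delta/2)$ satisfies*
$$
\ell(\hat\theta,\phi^\star)\le K\big(\log(1/\delta)/N\big)^\beta
$$
*with probability at least $1-\delta$. Here $K$ depends only on $d,q,\alpha,T,B,d_X,\sigma_w,L_f,L_c,r_c,C_{\rm Loja}$.*

*(b) There are values of these constants and $c,K>0$, all depending only on $(d,q,\alpha)$, with the following property. For every $N\ge K\log(1/\delta)$, there are a model and a finite set $S_0$ of instances such that*
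$$
\mathcal R_N(S_0,\delta)\ge c\big(\log(1/\delta)/N\big)^\beta .
$$
*Each instance in $S_0$ satisfies Assumptions 2.1 and 2.2 and has a $(C_{\rm Loja},\alpha)$-Łojasiewicz policy.*

Thus $\alpha>1/4$ is exactly the range in which a Łojasiewicz condition guarantees the rate $1/N$. A learner who is given a Łojasiewicz policy attains $(\log N/N)^{2\alpha}$ for every $\alpha$ (Appendix C.3). Knowing such a policy therefore changes the optimal exponent precisely when $\alpha<1/(2q)$.

## 4 Proof Sketch

The appendices contain complete proofs. There are four steps.

1. Within a Euclidean ball of radius of order $\epsilon^{1/q}$, the square root of the likelihood lies near one finite-dimensional space, simultaneously for all policies. Such a ball therefore contributes boundedly many points to a local $\rho$-packing, however degenerate the information is.
2. Under a Łojasiewicz condition, $\mathcal B_\rho(\phi^\star,\epsilon)$ has Euclidean radius $O(\epsilon^{2\alpha})$. Comparing this with $\epsilon^{1/q}$ gives the threshold $\alpha=1/(2q)$.
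3. A tournament halves the $\rho$-radius at a cost linear in the packing number. Early phases are cheap and run at higher confidence, so no factor $\log N$ appears.
4. Since $S\subset\mathcal B_\rho(\phi^\star,\bar\epsilon_N)$, step 3 does as well as any rule designed for the latter ball, including one built from $\phi^\star$ itself. At a regular instance, a one-step estimator with a little added noise has an exactly Gaussian leading error.

The lower bound for $\alpha<1/(2q)$ gives each of many candidate parameters its own informative experiment, and the learner has to search through them.

## 5 Examples

**Radial basis networks.** Let $T\ge2$, $p\ge2$ and
$$
f(x,u;\phi)=f_0(x,u)+\sum_{i=1}^pa_ie^{-\|x-c_i\|^2},\qquad\phi=(a_i,c_i)_{i\le p},
$$
with $f_0$ known. No instance has a Łojasiewicz policy, since one can swap two distinct units or move weight between two identical ones. Hence (1) never applies.

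The model is analytic. Because $X_2$ has a positive density, $\rho(\phi,\phi')=0$ forces the two dynamics to coincide. By Proposition 2.1(4), Theorem 3.2(a) holds with $z=0$ at every instance, and (5) holds at almost every instance satisfying Assumption 2.2.

**A singular instance.** In the system of Appendix D, take $d=1$ and a single experiment with signal $\phi^3$, and change the excess cost to $\tanh^2(\theta-\phi^2)$. At $\phi^\star=0$ we have $\alpha=1/6$ and may take $q=3$, so $z=0$.

The ball $\mathcal B_\rho(0,\epsilon)$ is an interval of radius of order $\epsilon^{1/3}$. Its value $\mathcal R_0$ is of order $\epsilon^{4/3}$: the output $\theta=0$ gives the upper bound, and for $\delta<1/2$ some single output must serve both the center and an endpoint. The local rate is therefore $(\log(1/\delta)/N)^{2/3}$, faster than the worst-case exponent $1/3$ for this $\alpha$. Both $\mathcal H$ and $\mathbf{FI}^\pi$ vanish here, so regularity cannot be dropped from (5).

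## 6 Conclusions

Control-oriented exploration can be statistically optimal without an initial identifying policy or persistent excitation. The Fisher information describes regular instances, and local robust control describes singular instances with bounded packing. Two limitations remain. Our algorithm is not computationally efficient, and without $\pi^0$ our bound on the burn-in is not polynomial in the dimension.

## References

- J. Arbelaiz, A. Arora, J. Pillow (2026). Information-theoretic receding-horizon active learning of nonlinear dynamical systems. arXiv:2609.36712.
- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- E. Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
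- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- R. Gunning, H. Rossi (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.
- L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- B. Lee, I. Ziemann, G. Pappas, N. Matni (2024). Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030.
- B. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros (2026). The fragility of learning LQG controllers. arXiv:2604.24442.
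- N. Musavi, Z. Guo, G. Dullerud, Y. Li (2026). Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.
- E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, S. Tu (2025). Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.
- E. Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2021). Task-optimal exploration in linear dynamical systems. *ICML*.
- A. Wagenmaker, G. Shi, K. Jamieson (2023). Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210.
- J. Wang, B. Lee, I. Ziemann, N. Matni (2025). Logarithmic regret for nonlinear control. arXiv:2501.10261.
- Y. Wang, S. Balakrishnan, A. Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.

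## Appendix A System Identification Results

By Lemma B.1(i), $\rho$ is at most a multiple of Euclidean distance, so separated subsets of $\Phi$ are finite. Step 2 therefore has finitely many possible outcomes. All choices in Algorithm 1 can be fixed in advance, and no measurable selection is needed.

**Lemma A.1.** *Let $a\le1$ and $\Lambda\ge1$. Tournament$(A,a,\Lambda)$ uses at most $9|A|\Lambda/a^2$ episodes. If some $\phi^\circ\in A$ has $\rho(\phi^\circ,\phi^\star)\le a$, the output is within $25a$ of $\phi^\star$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* We have $\lceil(\Lambda+i)/a^2\rceil\le3i\Lambda/a^2$. Round $i$ has at most $2^{-i}|A|$ duels, so the rounds cost at most $6|A|\Lambda/a^2$ in total. There are at most $k+1$ finalists, where $k=\lfloor\log_2|A|\rfloor$. Since $k(k+1)/2\le2^k$, their duels cost at most $3|A|\Lambda/a^2$.

The point $\phi^\circ$ plays at most once per round. If it never loses, it is unmatched in some round. By maximality of the matching, that round's finalist is within $4a$ of $\phi^\circ$, hence within $5a$ of $\phi^\star$. If this finalist never loses either, the output is within $20a$ of it. The total failure probability is at most $2\sum_{i\ge1}e^{-2(\Lambda+i)}\le e^{-\Lambda}$. ∎

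**Proof of Theorem 3.1.** Over the executed phases, the ratios $\Lambda/\Lambda_j$ are at most one and grow by a factor of at least $\sqrt2$ per phase. So on every sample path their sum is less than $4$. Phase $j$ costs at most $\Gamma_j\Lambda_j=(\gamma N/4)\Lambda/\Lambda_j$ episodes, which proves the budget claim.

Initially $\rho(\phi_0,\phi^\star)\le\sqrt2\le\epsilon_0$. If $\rho(\phi_j,\phi^\star)\le\epsilon_j$, maximality puts a point of $A_j$ within $a_j$ of $\phi^\star$. Lemma A.1 then gives $\rho(\phi_{j+1},\phi^\star)\le25a_j=\epsilon_{j+1}$, except with conditional probability
$$
e^{-\Lambda_j}\le e^{-\Lambda}\Lambda/\Lambda_j .
$$
Here we used that $xe^{-x}$ decreases on $[1,\infty)$. Since $\Lambda_j$ is determined before phase $j$, the probability of any failure is at most $e^{-\Lambda}\,\mathbb E\sum_j\Lambda/\Lambda_j\le\gamma\delta$.

If no phase fails, then $\phi^\star\in\mathcal B_\rho(\phi_j,\epsilon_j)\subset\mathcal B_\rho(\phi^\star,2\epsilon_j)$ up to and including the stopping index. Thus $|A_j|\le M(2\epsilon_j)^{-z}$, and by induction $\Gamma_j\le9\cdot10^4M(2\epsilon_j)^{-2-z}$. At the stopping index $\Gamma_j>\gamma N/(4\Lambda)$, so $2\epsilon_j\le\bar\epsilon_N$. ∎

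## Appendix B Results for Smooth Nonlinear Systems

### B.1 The Square Root Likelihood

Let $\lambda_\pi$ be the measure on trajectories built from the input kernels of $\pi$ and Lebesgue measure on the states. Then $dP^\pi_\phi=\Psi_\phi^2\,d\lambda_\pi$, where
$$
\Psi_\phi=(2\pi\sigma_w^2)^{-Td_X/4}\exp\Big(-\frac1{4\sigma_w^2}\sum_t\|x_{t+1}-f(x_t,u_t;\phi)\|^2\Big).
$$
The function $\Psi_\phi$ does not depend on the policy. Writing $\|\cdot\|_\pi$ for the $L^2(\lambda_\pi)$ norm, we have $h_\pi(\phi,\phi')=\|\Psi_\phi-\Psi_{\phi'}\|_\pi$.

**Lemma B.1.** *The following hold for all $\pi\in\Pi_{\exp}$ and $\phi,\phi'\in\Phi$.*

*(i) For $1\le j\le q$ and unit $v$, we have $\|D^j\Psi_\phi[v,\dots,v]\|_\pi\le C_1$ and*
$$
\Big\|\Psi_{\phi'}-\sum_{i<j}\tfrac1{i!}D^i\Psi_\phi[(\phi'-\phi)^{\otimes i}]\Big\|_\pi\le C_1\|\phi'-\phi\|^j,
$$
*where $C_1=\mathsf{poly}_q(T,L_f,\sigma_w^{-1},d_X)$. Moreover, $\|D\Psi_{\phi^\star}[v]\|_\pi^2=\frac14v^\top\mathbf{FI}^\pi v$.*

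*(ii) $\mathbf{Err}_\pi^\phi(\phi')\le(16\sigma_w^2+2L_f^2\|\phi-\phi'\|^2)\,h_\pi(\phi,\phi')^2$.*

*(iii) $\mathbb E_\pi^\phi(dP^\pi_{\phi'}/dP^\pi_\phi)^2\le1+C_2h_\pi(\phi,\phi')^2$, with $C_2$ depending only on $T,B,L_f,\sigma_w$.*

*Proof.* (i) Put $R=1+\sum_t\|x_{t+1}-f(x_t,u_t;\phi)\|/\sigma_w$. The derivatives of $\log\Psi_\phi$ of orders $1$ to $q$ are bounded by a polynomial constant times $R$. By the chain rule, $|D^j\Psi_\phi[v,\dots,v]|\le C\Psi_\phi R^j$. Under $\Psi_\phi^2\lambda_\pi$ the residuals are independent Gaussians, which gives the derivative bound. Taylor's formula with integral remainder and Minkowski's inequality give the expansion. Finally, $2D\Psi_{\phi^\star}[v]/\Psi_{\phi^\star}=\sigma_w^{-2}\sum_tW_t^\top Df_tv$, and the summands are orthogonal.

(ii) Let $\Delta_t=(f(X_t,U_t;\phi')-f(X_t,U_t;\phi))/\sigma_w$. We use a standard conditional Hellinger inequality (cf. Foster et al., 2021). Let $P,P'$ be the laws of the history through $U_t$ under $\phi,\phi'$, and let $\mathsf K,\mathsf K'$ be the corresponding kernels for $X_{t+1}$. The triangle inequality and data processing give
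$$
h(P\mathsf K,P\mathsf K')\le h(P\mathsf K,P'\mathsf K')+h(P',P)\le2h_\pi(\phi,\phi').
$$
The square of the left side equals $2\mathbb E_\pi^\phi(1-e^{-\|\Delta_t\|^2/8})$. Since $1-e^{-x}\ge x/(1+x)$, this is at least
$$
\frac{2\,\mathbb E_\pi^\phi\|\Delta_t\|^2}{8+L_f^2\|\phi-\phi'\|^2/\sigma_w^2}.
$$
Rearrange and average over $t$.

(iii) Let $V=\sum_t\|\Delta_t\|^2\le\bar V:=4TB^2L_f^2/\sigma_w^2$ and $Y=\sum_t\Delta_t^\top W_t/\sigma_w$. Under $\phi$, the squared likelihood ratio is $e^{2Y-4V}e^{3V}$, and $\mathbb Ee^{4Y-8V}=1$. By Cauchy–Schwarz its mean is at most $(\mathbb Ee^{6V})^{1/2}\le1+6e^{6\bar V}\mathbb EV$. Now apply (ii). ∎

### B.2 Proof of Proposition 2.1(1)–(3)

**Lemma B.2.** *Suppose each point of $\mathcal B_\rho(\phi^\star,\epsilon)$ is at $\rho$-distance zero from a point of $\Phi\cap\mathcal B(\phi^\star,r)$. Then its $(\epsilon/100)$-separated subsets have at most $K(1+r\epsilon^{-1/q})^d$ points, where $K$ depends only on $d,q,C_1$.*

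*Proof.* We may assume the separated set lies in $\Phi\cap\mathcal B(\phi^\star,r)$. Define $w$ by $C_1w^q=\epsilon/400$. Cover $\Phi\cap\mathcal B(\phi^\star,r)$ by at most $(1+2r/w)^d$ Euclidean balls of radius $w$ centered in $\Phi$.

In one such ball, replace $\Psi_\phi$ by its Taylor polynomial of degree $q-1$ about the center. These polynomials take values in a space of dimension at most $D=\binom{d+q-1}{d}$, on which $\sup_\pi\|\cdot\|_\pi$ is a finite seminorm. By Lemma B.1(i), the replacement changes distances by at most $\epsilon/200$.

The images of the separated points are thus $(\epsilon/200)$-separated and have diameter at most $3\epsilon$. The volume bound, applied modulo the kernel of the seminorm, allows at most $1201^D$ of them. ∎

*Part (1).* Taking $r=2B$ gives $z=d/q$. For a Łojasiewicz instance, Lemma B.1(ii) gives
$$
\|\phi-\phi^\star\|\le K\rho(\phi,\phi^\star)^{2\alpha}, \tag{6}
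$$
so we may take $r=K\epsilon^{2\alpha}$.

*Part (2).* Write (6) as $\rho(\phi^\star+v,\phi^\star)\ge c\|v\|^k$, with $k=1/(2\alpha)\in[1,2)$. Define the seminorm $p(v)=\frac12\sup_\pi(v^\top\mathbf{FI}^\pi v)^{1/2}$. By Lemma B.1(i),
$$
|\rho(\phi^\star+v,\phi^\star)-p(v)|\le C_1\|v\|^2. \tag{7}
$$
Choose $s\in(0,1]$ with $C_1s^2\le cs^k/4$. Applying (7) at $\|v\|=s$ and using homogeneity gives $p(v)\ge\frac34cs^{k-1}\|v\|$ for all $v$. Hence $\mathcal V=\mathbb R^d$. Using (7) for $\|v\|\le s$ and (6) for $\|v\|\ge s$, we obtain
$$
\rho(\phi,\phi^\star)\ge\tfrac12cs^{k-1}\|\phi-\phi^\star\|\quad\text{on }\Phi. \tag{8}
$$
So $\phi^\star$ is regular, with $v=\phi-\phi^\star$.

*Part (3).* Apply Lemma B.2 with $r=K_0\epsilon$ for $\epsilon\le r_0$, and with $r=2B$ otherwise. ∎

### B.3 Proof of Proposition 2.1(4)

We use two classical facts.

- The ring of holomorphic germs at a point is Noetherian (Gunning and Rossi, 1965, Chapter II).
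- The image of a closed ball under a real analytic map is a compact subanalytic set. It has a finite partition into analytic submanifolds, called strata, such that the frontier of each stratum is a union of strata of smaller dimension (van den Dries and Miller, 1996).

*Reduction to finitely many functions.* This step is a version of Cartan's classical bound for generators of analytic ideals. We include a proof.

Extend $\Psi_\phi$ to complex $\zeta$ by reading $\|y\|^2$ as $y^\top y$. Then $|\Psi_\zeta|^2$ is the trajectory density for the drift $\operatorname{Re}f$, multiplied by the bounded factor $\exp(\sum_t\|\operatorname{Im}f\|^2/(2\sigma_w^2))$. Hence the functions
$$
F(\zeta)=\int g\Psi_\zeta\,d\lambda_\pi,\qquad\pi\in\Pi_{\exp},\quad g\text{ real},\quad\|g\|_\pi\le1,
$$
are uniformly bounded. They are holomorphic by Cauchy's formula and Fubini's theorem. Let $\mathcal G$ be the family of differences $G(\zeta,\zeta')=F(\zeta)-F(\zeta')$. On $\Phi^2$ we have $\rho=\sup_{G\in\mathcal G}|G|$.

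Fix $y\in\Phi^2$. For $a\in\ell^1(\mathcal G)$ put $G_a=\sum_Ga_GG$. The ideal generated by the germs of all $G_a$ at $y$ has finitely many generators $G_{a^1},\dots,G_{a^l}$. Let $g^*=\max_i|G_{a^i}|$. The sets
$$
\{a:\ |G_a|\le jg^*\text{ on }\Phi^2\cap\mathcal B(y,1/j)\},\qquad j=1,2,\dots,
$$
are closed, convex and symmetric, and they cover $\ell^1(\mathcal G)$. By Baire's theorem, one of them contains a ball about zero. Thus $\rho\le Kg^*$ near $y$.

Truncate each $a^i$ to finite support, leaving a tail of norm at most $1/(2K)$. This gives a finite $\mathcal G_0\subset\mathcal G$ with $g^*\le K'\max_{\mathcal G_0}|G|+\rho/(2K)$. So $\rho\le2KK'\max_{\mathcal G_0}|G|$ near $y$. By compactness of $\Phi^2$, there is a real analytic map $\mathbf F:\Phi\to\mathbb R^m$ with
$$
K^{-1}\rho(\phi,\phi')\le\|\mathbf F(\phi)-\mathbf F(\phi')\|\le K\rho(\phi,\phi').
$$
The volume bound in $\mathbb R^m$ now gives $(M,0)$-packing at all instances.

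*Generic regularity.* Let $k$ be the maximal rank of $D\mathbf F$. The set where the rank is smaller is contained in the zero set of a nonzero analytic minor, so it is null. Stratify $Y=\mathbf F(\Phi)$. By Sard's theorem, applied to projections onto $\mathbb R^{k+1}$, no stratum has dimension above $k$.

Let $Y_0$ be the union of the strata of dimension below $k$. Near a point of rank $k$, the map $\mathbf F$ is a submersion onto a $k$-manifold, in which $Y_0$ has measure zero. Hence $\mathbf F^{-1}(Y_0)$ is null too.

Take $\phi^\star$ outside these two null sets. By the frontier condition, $Y$ coincides near $\mathbf F(\phi^\star)$ with a $k$-dimensional stratum. By (7), $\ker D\mathbf F(\phi^\star)=\mathcal V^\perp$. So $v\mapsto\mathbf F(\phi^\star+v)$ is a local diffeomorphism from $\mathcal V$ to that stratum.

Whenever $\rho(\phi,\phi^\star)$ is small, it follows that $\mathbf F(\phi)=\mathbf F(\phi^\star+v)$ for some $v\in\mathcal V$ with $\|v\|\le K_0\rho(\phi,\phi^\star)$. This gives the first equality in (4). The second holds by hypothesis. ∎

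## Appendix C Proof of the Excess Cost Bounds

### C.1 A Local Certainty Equivalent Rule

**Lemma C.1.** *Suppose Assumption 2.2 holds, and let $\pi$ satisfy $\mathbf{FI}^\pi\succeq\mu I\succ0$ on $\mathcal V$. Suppose every $\phi\in S$ satisfies (4) for some $v\in\mathcal V$ with $\|v\|\le r$. Put $s=\sqrt{(d+\Lambda)/n}$ and $u=r+s$. There is $C=\mathsf{poly}(T,L_f,\sigma_w^{-1},d_X,L_c,r_c^{-1},\mu^{-1})$ such that, if $Cu\le1$,*
$$
\mathcal R_n(S,\delta)\le\frac{Q_{(1-\gamma)\delta}(\pi)}n+C(su^2+u^4).
$$

*Proof.* By (4) we may assume that the system has parameter $\phi=\phi^\star+v$. We work in $\mathcal V$ and write $F$ for the restriction of $\mathbf{FI}^\pi$. The constant $C$ may grow from line to line.

*The rule.* Play $\pi$ for $n$ episodes, and list the transitions in order as $(X_i,U_i,X_i^+)$. Set
$$
J_i=\sigma_w^{-1}D_\phi f(X_i,U_i;\phi^\star)|_{\mathcal V},\qquad G=\sum_iJ_i^\top J_i,\qquad Y=\sigma_w^{-1}\sum_iJ_i^\top\big(X_i^+-f(X_i,U_i;\phi^\star)\big).
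$$
Each episode contributes to $G$ a positive semidefinite matrix of norm at most $TL_f^2/\sigma_w^2$. Its mean is within $Cr$ of $F$, since total variation is at most $h_\pi(\phi,\phi^\star)\le C_1r$. By Hoeffding's inequality on a $1/4$-net of the sphere, the event
$$
\mathcal E=\{\|G/n-F\|\le C_3u\}
$$
has probability at least $1-\gamma\delta/2$ for a suitable polynomial $C_3$. Put $\eta=C_3u/\mu$ and $\bar G=n(1+\eta)F$, so that $G\preceq\bar G$ on $\mathcal E$.

Draw an independent $\zeta\sim\mathcal N(0,I)$ and form the randomized one-step estimate
$$
\hat v=(nF)^{-1}\big(Y+(\bar G-G)_+^{1/2}\zeta\big). \tag{9}
$$
Output $\theta^\star(\phi^\star+\hat v)$ if $\|\hat v\|\le r_c$, and $\theta^\star(\phi^\star)$ otherwise. Padding a martingale's variance in this way is a device from martingale central limit theory (e.g., Bolthausen, 1982).

*An exactly Gaussian term.* Let $J_i'=J_i\mathbf 1\{\sum_{l\le i}J_l^\top J_l\preceq\bar G\}$. These matrices are predictable, and $G'=\sum_iJ_i'^\top J_i'\preceq\bar G$. Define
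$$
Z'=\sigma_w^{-1}\sum_iJ_i'^\top W_i+(\bar G-G')^{1/2}\zeta .
$$
Integrating out $\zeta$ and using the exponential martingale gives, for every $a$,
$$
\mathbb Ee^{a^\top Z'}=e^{a^\top\bar Ga/2}\,\mathbb E\exp\Big(\sigma_w^{-1}\sum_ia^\top J_i'^\top W_i-\tfrac12a^\top G'a\Big)=e^{a^\top\bar Ga/2}.
$$
Therefore $Z=F^{-1}Z'/\sqrt{n(1+\eta)}$ has law $\mathcal N(0,F^{-1})$. In particular, $\|Z\|/\sqrt n\le Cs$ with probability at least $1-\gamma\delta/2$.

*The error.* Taylor expansion of $f$ gives $Y=Gv+\sigma_w^{-1}\sum_iJ_i^\top W_i+b$ with $\|b\|\le Cnr^2$. On $\mathcal E$ we have $J_i'=J_i$ for all $i$, so
$$
e:=\hat v-v=\sqrt{\frac{1+\eta}n}\,Z+F^{-1}\Big(\big(\tfrac Gn-F\big)v+\tfrac bn\Big).
$$
On both events, $\|e-Z/\sqrt n\|\le Cu^2$. Also $\|\hat v\|\le r_c$, once the constant in the hypothesis $Cu\le1$ is large enough.

*The cost.* The function $\phi'\mapsto\mathcal J(\pi^{\theta^\star(\phi')},\phi)$ is minimized at $\phi'=\phi$. Taylor's theorem and Assumption 2.2 give
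$$
\ell(\theta^\star(\phi+e),\phi)\le\tfrac12\|e\|_{\mathcal H}^2+L_c(r+\|e\|)\|e\|^2\le\frac{\|Z\|_{\mathcal H}^2}{2n}+C(su^2+u^4).
$$
Finally, $\frac12\|Z\|_{\mathcal H}^2\le Q_{(1-\gamma)\delta}(\pi)$ except with probability $(1-\gamma)\delta$. The three failure probabilities sum to $\delta$. ∎

### C.2 Proofs of Theorem 3.2 and Theorem 3.3(a)

*Theorem 3.2(a).* Condition on an outcome of step 2 that satisfies the conclusion of Theorem 3.1. Step 3 uses fresh episodes and $\phi^\star\in S$. So $\ell(\hat\theta,\phi^\star)\le\mathcal R_n(S,\delta)+e^{-N}$ with conditional probability at least $1-\delta$. Monotonicity of $\mathcal R$ gives both inequalities.

*Theorem 3.2(b).* Suppose an $N$-episode learner has $\mathbb P_\phi(\ell(\hat\theta,\phi)>x)\le\delta^3$ for every $\phi\in\mathcal B_\rho(\phi^\star,\epsilon)$. Take $c=C_2^{-1/2}$. Conditioning episode by episode and applying Lemma B.1(iii),
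$$
\mathbb E_\phi(d\mathbb P_{\phi^\star}/d\mathbb P_\phi)^2\le(1+C_2\epsilon^2)^N\le1/\delta .
$$
By Cauchy–Schwarz, $\mathbb P_{\phi^\star}(\ell(\hat\theta,\phi)>x)\le\delta$ for each such $\phi$. Sampling from the law of $\hat\theta$ under $\phi^\star$ is therefore a zero-episode learner with guarantee $x$.

*Theorem 3.2(c).* Proposition 2.1(3) gives $z=0$. Fix $\pi^+\in\Pi_{\mathcal V}$, with information at least $\mu I\succ0$ on $\mathcal V$. For any $\pi\in\Pi_{\mathcal V}$, the mixture $\pi'=(1-\gamma)\pi+\gamma\pi^+$ satisfies $\mathbf{FI}^{\pi'}\succeq\gamma\mu I$ on $\mathcal V$, and $\mathbf{FI}^{\pi'}\succeq(1-\gamma)\mathbf{FI}^\pi$.

The variable defining $Q(\pi)$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are the eigenvalues of $\frac12\mathcal H^{1/2}(\mathbf{FI}^\pi)^\dagger\mathcal H^{1/2}$. Monotonicity of eigenvalues thus gives $Q(\pi')\le Q(\pi)/(1-\gamma)$ at every level.

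For $N\ge K\Lambda$ we have $\bar\epsilon_N\le r_0$, and Lemma C.1 applies to $\pi'$ and $\mathcal B_\rho(\phi^\star,\bar\epsilon_N)$ with $r=K_0\bar\epsilon_N$. Here $u=O(\sqrt{\Lambda/N})$ and $n\ge(1-\gamma)N$. The remainder is $O((\Lambda/N)^{3/2})$, uniformly in $\pi$. Take the infimum over $\pi$ and apply part (a). ∎

*Theorem 3.3(a).* For $\phi\in\mathcal B(\phi^\star,r_c)$, Assumption 2.2 gives
$$
\ell(\theta^\star(\phi^\star),\phi)\le\tfrac12L_c\|\phi-\phi^\star\|^2. \tag{10}
$$
Together with (6), this shows $\mathcal R_0(\mathcal B_\rho(\phi^\star,\epsilon),\cdot)\le K\epsilon^{4\alpha}$ for small $\epsilon$. Theorem 3.2(a) with $z=d(1/q-2\alpha)_+$ gives the exponent $4\alpha/(2+z)$, which equals $\beta$ when $\alpha\le1/4$. When $\alpha>1/4$, (8) shows that (6) holds with $\alpha=1/2$, and the same argument gives exponent $1$. ∎

### C.3 Proof of Corollary 3.1

Play $\pi^0$ for $n_0=\lfloor\gamma N\rfloor$ episodes. Let $A$ be a Euclidean net of $\Phi$ with mesh $1/(C_1\sqrt{n_0})$ and $\log|A|\le d\log(1+2BC_1\sqrt{n_0})$. Put $a^2=(\Lambda+\log|A|)/n_0$.

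On these same data, test the radius-$a$ Hellinger balls of every pair in $A$ with $h_{\pi^0}>4a$. Let $\phi^-$ be an unbeaten point, or any point if there is none. Set $S=\{\phi\in\Phi:h_{\pi^0}(\phi,\phi^-)\le5a\}$.

The net point nearest to $\phi^\star$ is within $a$ of it in $h_{\pi^0}$. By Lemma 3.1 and a union bound, it is unbeaten with probability at least $1-\gamma\delta$. In that case it is within $4a$ of $\phi^-$, so
$$
\phi^\star\in S\subset\{\phi:h_{\pi^0}(\phi,\phi^\star)\le10a\}.
$$
For $\phi\in S$ and $y=\|\phi-\phi^\star\|$, Lemma B.1(ii) gives $y\le Ca^{2\alpha}\max\{1,y\}$, where $C=C_{\rm Loja}(1600\sigma_w^2+200L_f^2)^\alpha$. Once $Ca^{2\alpha}<1$, this implies $y\le r:=Ca^{2\alpha}$. By (10), we obtain the rate $(\log N/N)^{2\alpha}$ at fixed $\delta$ for every $\alpha$.

For $\alpha>1/4$, apply Lemma C.1 to the mixtures used in the proof of Theorem 3.2(c). Up to factors polynomial in the listed quantities, $N(su^2+u^4)$ is at most $N^{1/2-2\alpha}+N^{1-4\alpha}+N^{-1/2}$. All three exponents are negative, so a polynomial burn-in makes the remainder at most $\xi/N$. ∎

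## Appendix D Proof of the Lower Bound, Theorem 3.3(b)

**The system.** Take $T=\sigma_w=1$ and $B=2$. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Given signals $g_0,\dots,g_m:\mathbb R^d\to\mathbb R^{d+1}$, with scalar signals padded by zeros, define
$$
f(x,(a,b);\phi)=\Big(\sum_{i=0}^m\chi(a-i)g_i(\phi),\ \chi(a+1)\tanh(b-\phi_1)\Big)\in\mathbb R^{d+2}.
$$
Exploration policies are distributions over the inputs $(i,0)$, $0\le i\le m$. Experiment $i$ thus reveals $g_i(\phi)$ in standard Gaussian noise.

The target policy $\pi^\theta$ plays $(-1,\theta)$, and the cost is the square of the last coordinate of $X_2$. Hence $\ell(\theta,\phi)=\tanh^2(\theta-\phi_1)$, and Assumption 2.2 holds with absolute constants.

Let $k=1/(2\alpha)$ if $\alpha\le1/4$, and $k=1$ otherwise. The latter choice is legitimate because $\Phi$ is bounded, so the exponent $1/2$ implies every smaller exponent. In all cases $2/\beta=2k+d(k/q-1)_+$. Set
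$$
r=\big(\log(1/\delta)/(4N)\big)^{\beta/2},
$$
which is at most $1/3$ when $N\ge K\log(1/\delta)$. Below, $c$ depends only on $(d,q,\alpha)$.

**Case $k\le q$.** Take $m=0$, $S_0=\{\pm re_1\}$ and
$$
g_0(\phi)=(r^{k-1}\phi_1,\ \phi_1^2-r^2,\ \phi_2,\dots,\phi_d).
$$
The derivatives of $g_0$ are bounded on $\Phi$, uniformly in $r$. For $\phi^\star\in S_0$, put $y=|\phi_1-\phi_1^\star|$.

- If $k=1$ or $y\le4r$, the first coordinate of $g_0(\phi)-g_0(\phi^\star)$ has size $r^{k-1}y\ge cy^k$.
- Otherwise $k\ge2$ and $y>4r$, and the second coordinate has size at least $y^2/2\ge cy^k$.

Including the linear coordinates, $\|g_0(\phi)-g_0(\phi^\star)\|\ge c\|\phi-\phi^\star\|^k$. So experiment $0$ is a Łojasiewicz policy. Put $m'=1$.

**Case $k>q$.** Let $w=r^{k/q}\le r$. Choose a $w$-separated set of $m'\ge(r/w)^d$ points in each of the balls $\mathcal B(\pm2re_1,r)$. Let $S_0=\{\phi^{(1)},\dots,\phi^{(m)}\}$ be their union, with $m=2m'$. Define
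$$
g_0(\phi)=(\|\phi\|-3r)_+^k,\qquad g_i(\phi)=r^k\big(1-\|\phi-\phi^{(i)}\|^2/w^2\big)_+^{q+1}.
$$
All these functions are $C^q$. For $j\le q$, the $j$th derivatives of $g_i$ are $O(r^kw^{-j})=O(1)$, and those of $g_0$ are $O(\|\phi\|^{k-j})=O(1)$. The functions $\chi(\cdot-i)$ have disjoint supports, so Assumption 2.1 holds uniformly in $r$.

With $y=\|\phi-\phi^{(i)}\|$, there are three ranges.

- If $y\le w$, then $|g_i(\phi)-g_i(\phi^{(i)})|\ge w^{q-2}y^2\ge y^k$.
- If $w\le y\le12r$, then $|g_i(\phi)-g_i(\phi^{(i)})|=r^k\ge(y/12)^k$.
- If $y\ge12r$, then $|g_0(\phi)-g_0(\phi^{(i)})|\ge(y-6r)^k\ge(y/2)^k$.

So the equal mixture of experiments $0$ and $i$ is a Łojasiewicz policy for $\phi^{(i)}$, with a uniform constant. Under $\phi^{(i)}$, only experiment $i$ has nonzero mean.

**Testing.** In both cases $S_0$ consists of two groups of $m'$ instances, one with $\phi_1\ge r$ and one with $\phi_1\le-r$. Within a group, each instance has a signal of norm $r^k$ in its own experiment and zero signal in all others.

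Fix a learner, and let $\mathbb P_0$ be the law of its interaction when all signals vanish. One of the events $\{\hat\theta\le0\}$ and $\{\hat\theta\ge0\}$ has $\mathbb P_0$-probability at least $1/2$. Call it $A$. On $A$, every instance in the group of the opposite sign has excess cost at least $\tanh^2r\ge r^2/2$.

For some instance $\phi$ in that group, the expected number of plays of its experiment under $\mathbb P_0$ is at most $N/m'$. The chain rule gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\phi)\le\frac{Nr^{2k}}{2m'}\le\frac{Nr^{2/\beta}}2=\frac18\log\frac1\delta .
$$
Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\phi)\ge\frac12\log(1/\mathbb P_\phi(A))-\log2$. Hence $\mathbb P_\phi(A)\ge\delta^{1/4}/4>\delta$ for $\delta\le1/8$. Therefore
$$
\mathcal R_N(S_0,\delta)\ge\frac{r^2}2=\frac12\Big(\frac{\log(1/\delta)}{4N}\Big)^\beta. \qquad\blacksquare
$$
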